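\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\def\e{\varepsilon}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\cF{\mathcal F}\def\cM{\mathcal M}\def\cN{\mathcal N}\def\cP{\mathcal P}\def\cL{\mathcal L}
\def\bS{\mathbf S}\def\1{\mathbf 1}\def\Id{\mathrm{Id}}\def\diag{\mathrm{diag}}
\def\tQ{\tilde Q}\def\hQ{\hat Q}

\begin{document}

\title{\bf The two-time-scale limit of mean field optimal switching\\ without irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean field optimal switching with a two-time-scale Markov chain whose generator is the population average of generators attached to the modes. The coefficients are bounded and Lipschitz, the chain acts through its law, and the switching costs are positive constants. Nothing is assumed on the ergodic structure of the fast generators, so a vanishing fraction of the population may be able to steer the regime at vanishing cost. We prove that the value function nevertheless converges, and characterize the limit by a dynamic programming principle with a second obstacle, which acts on the law of the chain. The speed of convergence depends on the number of modes. With two modes and $M$ regimes, the error is bounded by a power of the time-scale parameter, and the best exponent valid for all such problems is of order $1/M$. With three modes, the limit values of finite problems with rational data are exactly the left computably enumerable reals. In particular, there is one such problem whose values converge at no computable rate.
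\end{abstract}

\noindent{\bf MSC2020.} 49N80, 93C70, 60J27, 93E20, 03D78.

\vspace{2mm}
\noindent{\bf Keywords.} Mean field optimal switching, two-time-scale Markov chain, obstacle problem, rate of convergence, probabilistic automaton.

\section{Introduction}

Averaging is the standard way to simplify a control problem driven by a rapidly moving Markov chain. Each irreducible block of the fast generator is replaced by its stationary distribution, and a smaller problem is solved; see Yin \& Zhang \cite{YZ} and, for optimal switching, Tao, Wu \& Zhang \cite{TWZ}. Chen, Li \& Wu \cite{CLW} brought this method to mean field optimal switching, building on the stopping theory of Talbi, Touzi \& Zhang \cite{TTZ}. Their model has two particular features. The transition rates of the chain are averages over the population, and any fraction of the population may switch, at a cost proportional to its size. Their limit theorem concerns a fast generator with fixed blocks and fixed stationary distributions.

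These two features raise a question. Suppose that the rates are attached to the modes, as when long positions push a market up and short positions push it down. If the fast rates have size $1/\e$, a minority of size $\eta$ with $\e\ll\eta\ll1$ pays almost nothing to switch, and yet it can open transitions between the blocks at the large rate $\eta/\e$. \emph{Does the value function still converge when the population can alter the block structure, and can the limit be computed?}

Let us recall the closest work. Nguyen, Yin \& Hoang \cite{NYH} average uncontrolled mean field systems with an exogenous chain. Zitridis \cite{Zi} treats singularly perturbed Hamilton--Jacobi equations on the Wasserstein space with a nondegenerate fast diffusion. Fast processes with several invariant measures are studied, without control, by Freidlin \& Koralov \cite{FK} and Goddard et al.\ \cite{GOPS}. For fully observed Markov decision processes, Altman, Avrachenkov \& Filar \cite{AAF} allow an arbitrary ergodic structure. Their problem is a finite linear program, whereas our control acts on the whole law of the chain. For such blind control, long-run values exist by Rosenberg, Solan \& Vieille \cite{RSV}; see also Quincampoix \& Renault \cite{QR} for nonexpansive systems. These values cannot be approximated algorithmically, by Condon \& Lipton \cite{CL} and Madani, Hanks \& Condon \cite{MHC}. The long-run results have no slow dynamics, and they average all costs over time, while here every switch is paid in full. To our knowledge, the question above has not been considered.

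We work with bounded Lipschitz coefficients, constant positive switching costs, and a chain which acts through its law. Our contributions are as follows.

(i) The value $V^\e$ converges for arbitrary fast and slow generators attached to the modes (Theorem \ref{thm-conv}). The limit $\bar V$ is the smallest solution of a dynamic programming system with two obstacles (Proposition \ref{prop-dpp}). In general it is not obtained by averaging the coefficients (Example \ref{eg-e}).

(ii) With two modes and $M$ regimes, $|V^\e-\bar V|\le C\e^{1/(96M)}$ (Theorem \ref{thm-two}). No exponent larger than $1/(M-1)$ holds for all such problems (Example \ref{eg-ladder}).

(iii) With three modes, the limit values of finite rational problems are exactly the left computably enumerable reals, and a single such problem can fail to have any computable rate, however large the switching costs (Theorem \ref{thm-three}).

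(iv) If the fast rates depend on the position of the agents rather than on their mode, $V^\e$ may have no limit (Example \ref{eg-div}).

Section \ref{sect-form} introduces the problem and its limit. Convergence is proved in Section \ref{sect-conv}. Section \ref{sect-rate} deals with the rate and gives stock trading examples, and Section \ref{sect-conc} lists what remains open. Three technical lemmas are proved in the Appendix.

\textbf{Notations.} $\cP(E)$ is the set of probability measures on $E$, and $\cP_2(E)$ is the Wasserstein space with distance $\mathcal W_2$. Measures on finite sets are row vectors with the $\ell^1$ norm $|\cdot|$. Matrices acting on them carry the induced norm, so stochastic matrices have norm one. We use two consequences without comment. Two products of stochastic matrices differ by at most the sum of the distances between their factors. The transition matrices of two time-dependent generators differ by at most the time integral of the distance between the generators. Constants $c,C>0$ depend on the data, but not on $\e\in(0,1]$ or on the initial laws.

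\section{The switching problem and its limit}\label{sect-form}

\subsection{Formulation}

Fix $T>0$, a finite set $\cN$ of modes and a finite set $\cM$ of regimes, with $|\cN|\ge2$ and $M:=|\cM|\ge2$. Let $\bS:=\R^d\times\cN$, with the discrete metric on $\cN$. The $\cN$-marginal of $m\in\cP_2(\bS)$ is called its \emph{allocation}. The following is our standing assumption.

\begin{assum}\label{assum}
{\rm(i)} The functions $(b,\sigma,f,h):\cM\times\bS\times\cP_2(\bS)\to\R^d\times\R^{d\times d}\times\R\times\R$ are bounded and Lipschitz.

\noindent{\rm(ii)} The switching costs are constants, with $g_{ii}=0$ and $g_{ij}>0$ for $i\ne j$.

\noindent{\rm(iii)} For each $i\in\cN$, $\tQ^i$ and $\hQ^i$ are Markov generators on $\cM$.
\end{assum}

For $\mu\in\cP(\cN)$, $l\in\cP(\cM)$ and $m\in\cP_2(\bS)$, put
\begin{gather*}
\tQ(\mu):=\sum_i\mu(i)\tQ^i,\qquad \hQ(\mu):=\sum_i\mu(i)\hQ^i,\qquad Q^\e(\mu):=\frac1\e\tQ(\mu)+\hQ(\mu),\\
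F(m,l):=\sum_ql(q)\int_\bS f(q,y,m)\,m(dy),\qquad H(m,l):=\sum_ql(q)\int_\bS h(q,y,m)\,m(dy).
\end{gather*}

Fix initial laws $(m,l)$. A \emph{regime flow} is a measurable map $[0,T]\ni t\mapsto l_t\in\cP(\cM)$. A \emph{system} consists of a regime flow and a filtered probability space carrying an $\cF_0$-measurable pair $(X_0,I_{0-})$ with law $m$, an adapted c\`adl\`ag $\cN$-valued process $I$, and continuous $\R^d$-valued martingales $(W^q)_{q\in\cM}$ with $W^q_0=0$ and $d\langle W^p,W^q\rangle_t=\1_{p=q}\,l_t(q)\,\Id\,dt$. Its state $Y=(X,I)$ is given by the unique solution of
\begin{equation}\label{sde}
dX_t=\sum_q\big[b(q,Y_t,m_t)\,l_t(q)\,dt+\sigma(q,Y_t,m_t)\,dW^q_t\big],\qquad m_t:=\P_{Y_t},
\end{equation}
and its \emph{reward} is
\[
J_0:=\int_0^TF(m_t,l_t)\,dt+H(m_T,l_T).
\]
An \emph{$\e$-strategy} is a system whose regime flow is the law of the two-time-scale chain:
\begin{equation}\label{ode}
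\dot l_t=l_tQ^\e(\mu_t),\qquad l_0=l,\qquad \mu_t:=\P_{I_t}.
\end{equation}
Its gain is $J:=J_0-\E\sum_{0\le t\le T}g_{I_{t-}I_t}$, and $V^\e=V^\e(m;l)$ is the supremum of $J$ over all $\e$-strategies.

Let $N$ denote the number of switches. We have $|J_0|\le C_0:=T\|f\|_\infty+\|h\|_\infty$, hence $|V^\e|\le C_0$. Every strategy with $J\ge-C_0-1$ satisfies
\begin{equation}\label{budget}
\E N\le N_0:=(2C_0+1)/\min_{i\ne j}g_{ij},\qquad\mbox{and therefore}\qquad \mathrm{Var}(\mu;[0,T])\le2N_0,
\end{equation}
where $\mathrm{Var}$ is the total variation of a path.

\begin{rem}
The rewards $F,H$ and the state $(m,l)$ are those of \cite{CLW}. The generator of \eqref{sde} is the $l_t$-average of the generators of the regimes, as in their obstacle equation. If $b,\sigma$ do not depend on the regime, \eqref{sde} is also their state equation. We attach the rates to the mode, while they attach them to the position; constant rates belong to both settings. We do not treat diffusions driven by an observed sample path of the chain, for which the two marginals $(m_t,l_t)$ do not in general determine the evolution.
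\end{rem}

\subsection{Limit system}

For a fixed allocation $\mu$, define
\[
\Pi(\mu):=\lim_{s\to\infty}e^{s\tQ(\mu)},\qquad R_t(\mu):=\Pi(\mu)\exp\big(t\,\Pi(\mu)\hQ(\mu)\Pi(\mu)\big).
\]
Thus $R_t(\mu)$ is the usual averaged semigroup; it is stochastic by Lemma \ref{lem-frozen} below. In the limit problem, pauses governed by this semigroup alternate with manoeuvres on the fast scale, which take no time. This resembles the description of jumps in rate-independent systems \cite{MRS}.

\begin{defn}
A \emph{burst} at time $t$ is a finite nonempty list $(\xi_1,s_1),\dots,(\xi_n,s_n)$ of $\cF_t$-measurable modes $\xi_r$ and deterministic durations $s_r\ge0$. Its \emph{length} is $\sum_rs_r$, and its \emph{matrix} is $e^{s_1\tQ(\P_{\xi_1})}\cdots e^{s_n\tQ(\P_{\xi_n})}$.

A \emph{schedule} is a system together with deterministic times $0=t_0<\dots<t_K=T$ and a burst at each $t_k$, subject to the following conditions. Let $P_k$ be the matrix of burst $k$, $\zeta_k$ its last mode, and $\nu_k:=\P_{\zeta_k}$. Set
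\begin{equation}\label{yk}
y_0:=lP_0,\qquad y_{k+1}:=y_kR_{t_{k+1}-t_k}(\nu_k)P_{k+1}.
\end{equation}
Then $(I_t,l_t)=(\zeta_k,\,y_kR_{t-t_k}(\nu_k))$ on the \emph{pause} $[t_k,t_{k+1})$, and $(I_T,l_T)=(\zeta_K,y_K)$.
\end{defn}

List $I_{0-}$ and then the modes of all the bursts, in order. Each change of mode in this list is a switch, and $N$ again denotes their number. The gain $J$ of the schedule is $J_0$ minus the expected total cost of these switches. We define $\bar V=\bar V(m;l)$ as the supremum of $J$ over all schedules.

\begin{rem}
If the generators do not depend on the mode, then $P_k\Pi=\Pi P_k=\Pi$, so $l_t=lR_t$ for every schedule. For a block-diagonal $\tQ$ with irreducible blocks, this is the law of the aggregated chain of \cite{CLW}, spread over each block according to its stationary distribution.
\end{rem}

\subsection{Dynamic programming principle}

Let $\bar V(t,m;l)$ be defined in the same way on $[t,T]$.

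\begin{prop}\label{prop-dpp}
$\bar V$ is the smallest function $u$ such that $u(T,\cdot)\ge H$ and, for all $(t,m,l)$,
\begin{align}
u(t,m;l)&\ge u(t,m';l)-\sum_{i,j}\int_{\R^d}g_{ij}\,p_{ij}(x)\,m(dx,i),\label{dp1}\\
u(t,m;l)&\ge u\big(t,m;le^{s\tQ(\mu)}\big),\qquad s\ge0,\label{dp2}\\
u(t,m;l)&\ge\int_t^{t'}F(m_r,l_r)\,dr+u(t',m_{t'};l_{t'}),\qquad t<t'\le T.\label{dp3}
\end{align}
Here $\mu$ is the allocation of $m$, $p(x)$ is any measurable family of stochastic matrices, $m'(dx,j):=\sum_ip_{ij}(x)m(dx,i)$, $l_r:=lR_{r-t}(\mu)$, and $m_r$ is given by \eqref{sde} started from $m$ without switching.
\end{prop}

Inequality \eqref{dp1} is the obstacle of \cite{CLW}, and \eqref{dp2} is the second obstacle.

\begin{proof}
Regard the three right-hand sides as moves of the state $(t,m,l)$, with the gains displayed there. A schedule defines a finite sequence of moves which ends at time $T$ and has the same total gain. Indeed, for a passage from $\xi$ to $\xi'$ at time $t_k$ take $p_{ij}(x):=\P(\xi'=j\,|\,X_{t_k}=x,\xi=i)$, and for a pause use uniqueness in law for \eqref{sde}. Conversely, every such sequence comes from a schedule in which the new modes are drawn with independent uniform variables. So $\bar V$ is the supremum of the total gain over these sequences. Prefixing one move shows that $\bar V$ satisfies the inequalities. Iterating the inequalities shows that $u\ge\bar V$.
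\end{proof}

\section{Convergence of the value function}\label{sect-conv}

Set $\kappa:=\sum_{j=1}^{|\cN|-1}(M-1)^j$.

\begin{thm}\label{thm-conv}
Under Assumption \ref{assum}, $V^\e(m;l)\to\bar V(m;l)$ as $\e\to0$, for all $(m,l)$. Moreover,
\begin{equation}\label{upper}
V^\e\le\bar V+C\e^{1/(96\kappa+84)}.
\end{equation}
\end{thm}

We first explain the idea. The solution of \eqref{ode} is not a continuous function of $\mu$ uniformly in $\e$, and it can oscillate arbitrarily fast even when $\mu$ has small variation. So we do not pass to the limit in $\mu$. Instead we replay a given strategy on the fast scale, and interrupt it by pauses during which the slow dynamics catch up. Choosing the interruptions at random prevents any resonance with the oscillations. This use of randomness is borrowed from randomized integration and splitting schemes \cite{St,Ca}.

\subsection{Stability estimates}

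The first lemma transfers a small change of the control and of the regime flow to the reward. Its proof is given in Appendix \ref{appA}.

\begin{lem}\label{lem-transfer}
Consider a system in which $I$ has at most $N_1$ jumps in expectation, and let $\delta>0$. Let $l'$ be a regime flow and $I'$ a c\`adl\`ag $\cN$-valued process such that $I'_t$ is $\cF_{(t+\delta)\wedge T}$-measurable and
\begin{equation}\label{close}
\sup_{t\le T}\Big|\int_0^t(l'_u-l_u)\,du\Big|+|l'_T-l_T|+\int_0^T\P(I'_t\ne I_t)\,dt+\P(I'_T\ne I_T)\le\delta.
\end{equation}
Then, on an extension of the space, $(X_0,I_{0-},I',l')$ is part of a system whose filtration satisfies $\cF'_t\supset\cF_{(t+\delta)\wedge T}$ and whose reward satisfies $|J_0'-J_0|\le C\delta^{1/6}$. Here $C$ also depends on $N_1$.
\end{lem}

Next we introduce the relaxation time
\[
\rho(\mu):=1+\int_0^\infty|e^{s\tQ(\mu)}-\Pi(\mu)|\,ds.
\]
It is finite, but it may be unbounded near the boundary of $\cP(\cN)$.

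\begin{lem}\label{lem-frozen}
{\rm(i)} For $s>0$ and $0<t\le T$,
\[
|e^{s\tQ(\mu)}-\Pi(\mu)|\le\rho(\mu)/s,\qquad |e^{tQ^\e(\mu)}-R_t(\mu)|\le C\min\{1,\e\rho(\mu)/t\}.
\]
{\rm(ii)} For $\theta\in(0,1]$ there is a Borel map $\mu\mapsto\mu^*$, which moves the mass of some modes to a most populated one, such that
\[
\rho(\mu^*)\,|\mu-\mu^*|\le C\theta,\qquad \rho(\mu^*)\le C\theta^{-\kappa}.
\]
\end{lem}

\begin{proof}
(i) We omit $\mu$. The norm of $e^{s\tQ}-\Pi$ is nonincreasing, because $e^{(s+s')\tQ}-\Pi=(e^{s\tQ}-\Pi)e^{s'\tQ}$. This gives the first bound. Put $E_t:=e^{t\tQ/\e}$ and $U_t:=e^{tQ^\e}$. Then
\[
U_t=E_t+\int_0^tU_u\hQ E_{t-u}\,du,\qquad R_t=\Pi+\int_0^tR_u\hQ\Pi\,du,\qquad\int_0^\infty|E_u-\Pi|\,du\le\e\rho.
\]
Gronwall's inequality gives $|U_t-R_t|\le|E_t-\Pi|+C\e\rho\le C\e\rho/t$. In particular $R_t$ is stochastic, so also $|U_t-R_t|\le2$.

(ii) Suppose that the positive coordinates of $\nu$ are at least $a$. Then the positive rates of $\tQ(\nu)$ are at least $ca$. Hence $e^{\tQ(\nu)}(p,q)\ge\beta:=ca^{M-1}$ whenever $q$ is accessible from $p$. The chain is therefore outside the closed classes at time $k$ with probability at most $(1-\beta)^k$, and Doeblin's condition holds in each closed class. Thus $|e^{2k\tQ(\nu)}-\Pi(\nu)|\le4(1-\beta)^k$, and $\rho(\nu)\le Ca^{1-M}$.

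Let $a_0:=1/|\cN|$ and $a_{j+1}:=\theta a_j^{M-1}$. Order the coordinates of $\mu$ as $\mu_{(0)}\ge\mu_{(1)}\ge\cdots$, and note that $\mu_{(0)}\ge a_0$. Let $r\le|\cN|-1$ be maximal such that $\mu_{(j)}\ge a_j$ for all $j\le r$. Move the mass of the later coordinates to the first one. Then $|\mu-\mu^*|\le2|\cN|\theta a_r^{M-1}$ and $\rho(\mu^*)\le Ca_r^{1-M}\le C\theta^{-\kappa}$.
\end{proof}

\subsection{From schedules to strategies}

\begin{prop}\label{prop-impl}
Consider a schedule with gain $J$ and $\E N\le N_1$. Let $\Sigma$ be the total length of its bursts, and
\[
L:=\Sigma+\sum_{k<K}\frac{\rho(\nu_k)}{t_{k+1}-t_k}.
\]
Then $V^\e\ge J-C(\e L)^{1/12}$, where $C$ also depends on $N_1$.
\end{prop}

\begin{proof}
By Lemma \ref{lem-transfer}, we may perturb the durations slightly and assume that they are all positive. We may also assume $\e L\le\min\{1,T/2\}$, since $J\le C_0$ and $V^\e\ge-C_0$.

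Put $\gamma:=1-\e\Sigma/T\ge1/2$. Define $I'$ by running through the schedule in real time: each entry $(\xi,s)$ is held for a time $\e s$, and pause $k$ lasts $\gamma(t_{k+1}-t_k)$. This fills $[0,T)$, and we set $I'_T:=\zeta_K$. The switches are those of the schedule, each displaced by at most $\e\Sigma$. Hence the cost is unchanged, $I'_t$ is $\cF_{(t+\e\Sigma)\wedge T}$-measurable, and $\int_0^T\P(I'_t\ne I_t)\,dt\le2\e\Sigma N_1$.

Let $l'$ solve \eqref{ode} for $I'$. Its transition matrix over burst $k$ differs from $P_k$ by at most $C\e$ times the length of the burst. For the pauses, Lemma \ref{lem-frozen} and $|\partial_tR_t|\le C$ give
\[
|e^{\gamma tQ^\e(\nu_k)}-R_t(\nu_k)|\le C\min\{1,\e\rho(\nu_k)/t\}+C\e\Sigma t.
\]
Summing the errors, we get $|l'_T-l_T|\le C\e L$. Likewise, if $\phi(t)$ is the real time corresponding to $t\in(t_k,t_{k+1})$, then
\[
|l'_{\phi(t)}-l_t|\le C\e L+C\Big(\e L\,\frac{t_{k+1}-t_k}{t-t_k}\Big)^{1/2}.
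\]
The integral of the right-hand side over $[0,T]$ is at most $C\sqrt{\e L}$. Also $\int_0^tl'_u\,du=\int_0^tl'_{\phi(u)}\,du+O(\e\Sigma)$. So Lemma \ref{lem-transfer} applies with $\delta=C\sqrt{\e L}$, and it produces the required $\e$-strategy.
\end{proof}

\subsection{From strategies to schedules}

\begin{prop}\label{prop-samp}
Let $K\ge1$ and $\e\le K^{-8\kappa-7}$. For every $\e$-strategy with gain $J$ and $\E N\le N_0$, there is a schedule with times $t_k=kT/K$ such that
\[
J'\ge J-CK^{-1/12},\qquad \E N'\le C,\qquad \rho(\nu_k)\le CK^{4\kappa}\quad(k<K).
\]
\end{prop}

\begin{proof}
Put $\tau:=T/K$, and let $P(s,t)$ be the transition matrices of the generator $\tQ(\mu_t)/\e$. Let $u_0,\dots,u_{K-1}$ be independent, with $u_k$ uniform on $[t_k,t_{k+1}]$. Set $u_{-1}:=0$ and $u_K:=T$. We write $\mathbf E$ for the expectation over these times. Using Lemma \ref{lem-frozen}(ii) with $\theta=K^{-4}$, define
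\[
P_k:=P(u_{k-1},u_k)\quad(k\le K),\qquad \nu_k:=(\mu_{u_k})^*,\quad\Pi_k:=\Pi(\nu_k)\quad(k<K).
\]

\emph{Step 1.} We show that $e_k:=|P_k\Pi_k-P_k|+|\Pi_kP_{k+1}-P_{k+1}|$ satisfies $\mathbf Ee_k\le CK^{-2}$.

Let $S_k:=K^2\rho(\nu_k)$, so that $S_k\le S:=CK^{4\kappa+2}$. By Lemma \ref{lem-frozen},
\[
|e^{S_k\tQ(\nu_k)}-\Pi_k|\le K^{-2},\qquad S_k|\mu_{u_k}-\nu_k|\le CK^{-2}.
\]
Suppose that the window $w_k:=[u_k-\e S,u_k+\e S]$ lies in $[t_k,t_{k+1}]$. Then both $P(u_k-\e S_k,u_k)$ and $P(u_k,u_k+\e S_k)$ are within $CK^{-2}+CS\,\mathrm{Var}(\mu;w_k)$ of $\Pi_k$. The first is a right factor of $P_k$, and the second is a left factor of $P_{k+1}$. As $\Pi_k^2=\Pi_k$, the same bound holds for $e_k$, up to a factor $4$. The remaining event has probability at most $2\e S/\tau$, and always $e_k\le4$. By Fubini's theorem and \eqref{budget}, $\mathbf E\,\mathrm{Var}(\mu;w_k\cap[0,T])\le4N_0\e S/\tau$. Hence
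\[
\mathbf Ee_k\le CK^{-2}+C\e S^2K\le CK^{-2}.
\]

\emph{Step 2.} Define $y_k$ by \eqref{yk}, and let $l'$ be the corresponding regime flow. We compare it with $l$. Since $y_k$ is a probability vector multiplied by $P_k$, we have $|y_k\Pi_k-y_k|\le e_k$. Moreover $R_\tau(\nu_k)=\Pi_k(\Id+\tau\hQ(\mu_{u_k}))\Pi_k+O(K^{-2})$. Therefore
\[
y_{k+1}=y_k\big(\Id+\tau\hQ(\mu_{u_k})\big)P_{k+1}+O(e_k+K^{-2}),
\]
and by iteration
\begin{equation}\label{duh1}
y_k=lP(0,u_k)+\tau\sum_{j<k}y_j\hQ(\mu_{u_j})P(u_j,u_k)+O\Big(K^{-1}+\sum_{j<K}e_j\Big).
\end{equation}
On the other hand, Duhamel's formula for \eqref{ode} gives
\begin{equation}\label{duh2}
l_{u_k}=lP(0,u_k)+\int_0^{t_k}l_u\hQ(\mu_u)P(u,u_k)\,du+O(K^{-1}).
\end{equation}
Given $u_k$, the vectors $\tau l_{u_j}\hQ(\mu_{u_j})P(u_j,u_k)$, $j<k$, are independent and bounded by $C\tau$. The mean of their sum is the integral in \eqref{duh2}. So the sum differs from the integral by at most $CK^{-1/2}$ in expectation. Subtracting \eqref{duh2} from \eqref{duh1},
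\[
\mathbf E|y_k-l_{u_k}|\le C\tau\sum_{j<k}\mathbf E|y_j-l_{u_j}|+CK^{-1/2}.
\]
Thus $\mathbf E|y_k-l_{u_k}|\le CK^{-1/2}$ for all $k\le K$. On pause $k$ we have $l'_t=y_k+O(e_k+\tau)$. Applying Doob's inequality to the martingale $\sum_{j<k}(\tau l_{u_j}-\int_{t_j}^{t_{j+1}}l_u\,du)$, we conclude that
\begin{equation}\label{sampled}
\sup_{t\le T}\Big|\int_0^t(l'_u-l_u)\,du\Big|+|l'_T-l_T|\le CK^{-1/2}
\end{equation}
in expectation. We fix values of $u_0,\dots,u_{K-1}$ for which \eqref{sampled} holds.

\emph{Step 3.} We construct the schedule. For $k<K$, apply to $I_{u_k}$ the change of modes in Lemma \ref{lem-frozen}(ii). This gives a mode $\zeta_k$ with law $\nu_k$ and $\P(\zeta_k\ne I_{u_k})\le CK^{-4}$. Put $\zeta_K:=I_T$. Given a partition $u_{k-1}=v_0\le\dots\le v_n=u_k$, let burst $k$ be
\[
\Big(I_{v_0},\frac{v_1-v_0}\e\Big),\ \dots,\ \Big(I_{v_{n-1}},\frac{v_n-v_{n-1}}\e\Big),\ (I_{u_k},0),\ (\zeta_k,0).
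\]
Then $\E N'\le N_0+CK^{-3}$. As the mesh tends to zero, the matrix of burst $k$ tends to $P_k$. Since $I$ has finitely many jumps, dominated convergence shows that the expected cost tends to that of the original strategy plus $O(K^{-3})$. Choose the partitions so fine that the cost has increased by at most $CK^{-3}$ and that \eqref{sampled} still holds, with a larger constant, for the actual matrices.

Burst $k$ is $\cF_{(t_k+\tau)\wedge T}$-measurable. The process $I'$ given by the $\zeta_k$ satisfies $I'_T=I_T$ and $\int_0^T\P(I'_t\ne I_t)\,dt\le\tau N_0+CK^{-4}$. Lemma \ref{lem-transfer} with $\delta=CK^{-1/2}$ completes these data to the required schedule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-conv}]
Proposition \ref{prop-impl}, applied to each schedule with finite gain, gives $\liminf_{\e\to0}V^\e\ge\bar V$. Proposition \ref{prop-samp} with $K=\lfloor\e^{-1/(8\kappa+7)}\rfloor$ gives \eqref{upper}.
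\end{proof}

\section{Rate of convergence}\label{sect-rate}

By \eqref{upper}, only the difference $\bar V-V^\e$ can be slow to vanish. By Propositions \ref{prop-impl} and \ref{prop-samp}, the issue is how long the bursts have to be.

\subsection{Two modes}

\begin{thm}\label{thm-two}
Under Assumption \ref{assum}, if $|\cN|=2$, then $|V^\e-\bar V|\le C\e^{1/(96M)}$, uniformly in $(m,l)$.
\end{thm}

Let $\cN=\{0,1\}$, and identify an allocation with $\eta=\mu(1)\in[0,1]$. In this subsection $\|\cdot\|$ is the Euclidean norm or the associated operator norm. We use the following form of the time-scale decomposition of Coderch et al.\ \cite{CWSC}. A proof is included in Appendix \ref{appB}.

\begin{lem}\label{lem-normal}
Every point of $[0,1]$ has a neighborhood in $[0,1]$ on which, possibly after exchanging the two modes,
\begin{equation}\label{normal}
\tQ(\eta)=G(\eta)\,\diag\big(B_0(\eta),\eta B_1(\eta),\dots,\eta^{M-1}B_{M-1}(\eta),0\big)\,G(\eta)^{-1}.
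\end{equation}
Some blocks may be empty. The matrices $G,G^{-1},B_k$ are bounded and Lipschitz, and $\|e^{sB_k(\eta)}\|\le e^{-cs}$ for $s\ge0$.
\end{lem}

The main step is that every burst can be imitated in polynomial time.

\begin{prop}\label{prop-short}
Let $|\cN|=2$ and $\theta\in(0,1]$. Consider a burst with at most $N_1$ expected switches. After adjoining independent uniform variables to $\cF_0$, there is a burst with the same first and last modes such that
\begin{itemize}
\item its length is at most $C\theta^{1-3M}$;
\item its matrix is within $C\theta$ of the original one;
\item its switches are the original ones, together with at most $C\theta^2$ others in expectation.
\end{itemize}
Here $C$ also depends on $N_1$.
\end{prop}

\begin{proof}
Let the entries have allocations $\eta_1,\dots,\eta_n$ and durations $s_1,\dots,s_n$. Then $\sum_r|\eta_{r+1}-\eta_r|\le N_1$. Cover $[0,1]$ by finitely many neighborhoods from Lemma \ref{lem-normal}. Choose $r_0\in(0,1)$ so that every subinterval of length at most $4r_0$ lies in one of them. Cut the burst into at most $1+N_1/r_0$ consecutive pieces, on each of which the allocation stays within $r_0$ of its first value. It suffices to treat one piece, and to consider $\theta\le r_0$. So we may assume that \eqref{normal} holds for all allocations below.

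In the same way, cut the list into at most $1+N_1/\theta$ consecutive \emph{groups} such that $|\eta_r-\bar\eta_r|\le\theta$, where $\bar\eta_r$ is the first allocation of the group containing $r$. The sequence $(\bar\eta_r)$ also has variation at most $N_1$.

\emph{Step 1.} We freeze $G$ and $B_k$ on each group, but not the powers $\eta^k$. Put $G_r:=G(\eta_r)$, $\bar G_r:=G(\bar\eta_r)$, and
\begin{align*}
D_r&:=\diag\big((e^{s_r\eta_r^kB_k(\eta_r)})_k,\Id\big),& E_r&:=G_rD_rG_r^{-1}=e^{s_r\tQ(\eta_r)},\\
\bar D_r&:=\diag\big((e^{s_r\eta_r^kB_k(\bar\eta_r)})_k,\Id\big),&\bar E_r&:=\bar G_r\bar D_r\bar G_r^{-1}.
\end{align*}
We claim that, with $C$ independent of $n$ and of the durations,
\begin{equation}\label{freeze}
\|E_1\cdots E_n-\bar E_1\cdots\bar E_n\|\le C\theta.
\end{equation}
Fix a unit row vector $x$ and a unit column vector $v$. Set
\[
z_r:=x\bar E_1\cdots\bar E_{r-1}\bar G_r,\qquad\psi_r:=G_r^{-1}E_{r+1}\cdots E_nv,\qquad w_{r,k}:=\min\{1,s_r\eta_r^k\},
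\]
and let $z_{r,k},\psi_{r,k}$ be the components in block $k$. We have
\[
z_{r+1}=z_r\bar D_r\bar G_r^{-1}\bar G_{r+1},\qquad\psi_{r-1}=G_{r-1}^{-1}G_rD_r\psi_r.
\]
Hence $\|z_{r+1}\|\le(1+C|\bar\eta_{r+1}-\bar\eta_r|)\|z_r\|$, so the $z_r$ are bounded. It follows that
\[
\|z_{r+1,k}\|\le(1-cw_{r,k})\|z_{r,k}\|+C|\bar\eta_{r+1}-\bar\eta_r|.
\]
The same reasoning applies backwards to $\psi_r$. Summing over $r$, we obtain
\begin{equation}\label{dissip}
\sum_{r,k}w_{r,k}\big(\|z_{r,k}\|+\|\psi_{r,k}\|\big)\le C.
\end{equation}
Let $\Gamma_r:=\bar G_r^{-1}G_r-\Id$, so $\|\Gamma_r\|\le C\theta$. Telescoping gives
\[
x(E_1\cdots E_n-\bar E_1\cdots\bar E_n)v=\sum_rz_r\big[\Gamma_r(D_r-\Id)-(\bar D_r-\Id)\Gamma_r+D_r-\bar D_r\big]\psi_r.
\]
In block $k$, the matrices $D_r-\Id$ and $\bar D_r-\Id$ are $O(w_{r,k})$. By Duhamel's formula and the exponential decay, $D_r-\bar D_r$ is $O(\theta w_{r,k})$ there. All three vanish in the last block. So the sum is at most $C\theta$ times the left-hand side of \eqref{dissip}. This proves \eqref{freeze}.

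\emph{Step 2.} The product of the $\bar E_r$ over a group with first allocation $\bar\eta$ is
\[
G(\bar\eta)\,\diag\big((e^{c_kB_k(\bar\eta)})_k,\Id\big)\,G(\bar\eta)^{-1},\qquad c_k:=\sum_{r\in\rm group}s_r\eta_r^k.
\]
It depends on the durations only through the \emph{clocks} $c_0,\dots,c_{M-1}$. Let $\Lambda:=1/\theta$, and suppose that in every group each $c_k\wedge\Lambda$ is changed by at most $\theta^2$. Then each group product changes by at most $C\theta^2+Ce^{-c\Lambda}\le C\theta^2$. Products over consecutive groups are bounded whatever the clocks, as was shown for $z_r$. There are at most $C/\theta$ groups, so the whole frozen product changes by at most $C\theta$.

\emph{Step 3.} We shorten each group within this tolerance. Put $a:=\theta^3$. Call an entry \emph{high} if $\eta_r\ge a$ and \emph{low} otherwise. Since $(c+c')\wedge\Lambda=(c\wedge\Lambda+c'\wedge\Lambda)\wedge\Lambda$, the two kinds can be treated separately.

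If the high entries have total duration greater than $\Lambda a^{1-M}$, rescale their durations to this total. All their clocks are at least $\Lambda$, both before and after. Otherwise leave them unchanged.

If there are low entries, their clocks satisfy $c_{k+1}\le ac_k$. We set their durations to zero and insert one entry with allocation $a$ and a duration $s\le\Lambda a^{1-M}$. If all $c_k>\Lambda$, take $s:=\Lambda a^{1-M}$; then all $sa^k\ge\Lambda$. Otherwise let $j$ be minimal with $c_j\le\Lambda$, and take
\[
s:=a^{-j}\max\{c_j,a\Lambda\}.
\]
For $k<j$, both $c_k$ and $sa^k$ are at least $\Lambda$. For $k=j$, they differ by at most $a\Lambda=\theta^2$. For $k>j$, both are at most $\theta^2$.

To insert the entry, choose a low entry with mode $\xi$, and a mode $\xi'\ge\xi$ with $\P(\xi'=1)=a$. Place $(\xi',s),(\xi,0)$ immediately after it. This adds at most $2a$ expected switches per group, hence at most $C\theta^2$ in all. The new allocation is within $2\theta$ of the first allocation of its group, so \eqref{freeze} holds for the new burst too. By Step 2, the two matrices differ by at most $C\theta$. The new length is at most $C\theta^{-1}\Lambda a^{1-M}=C\theta^{1-3M}$.
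\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-two}]
Here $\kappa=M-1$, so \eqref{upper} gives the upper bound on $V^\e$. For the lower bound, let $K:=\lfloor\e^{-1/(6M)}\rfloor$. By Theorem \ref{thm-conv}, for all small $\e'$ there is an $\e'$-strategy with gain at least $\bar V-1/K$. Proposition \ref{prop-samp} turns it into a schedule with $K$ equal pauses, $\E N\le C$, $\rho(\nu_k)\le CK^{4M-4}$ for $k<K$, and gain at least $\bar V-CK^{-1/12}$.

Apply Proposition \ref{prop-short} with $\theta=K^{-3/2}$ to each of its $K+1$ bursts. The regime flow changes uniformly by at most $CK^{-1/2}$, and the cost by at most $CK^{-2}$. By Lemma \ref{lem-transfer}, we obtain a schedule whose gain is still at least $\bar V-CK^{-1/12}$, and for which
\[
L\le CK^{1+\frac32(3M-1)}+CK^{4M-2}\le CK^{5M}.
\]
Proposition \ref{prop-impl} gives $V^\e\ge\bar V-CK^{-1/12}-C(\e K^{5M})^{1/12}\ge\bar V-C\e^{1/(72M)}$.
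\end{proof}

\subsection{Three modes}

Call a problem \emph{finite} if $b=\sigma=0$ and $f,h$ depend only on the regime and the mode. A real number is \emph{left computably enumerable} (left-c.e.) if it is the supremum of a computable sequence of rationals. Such a number need not be computable. An example is $\sum2^{-n}$, summed over the indices of the Turing machines that halt.

\begin{thm}\label{thm-three}
{\rm(i)} Let $\cN=\{-,0,+\}$, and let $T$ and the positive switching costs be arbitrary. For every left-c.e.\ real $\omega$ there is a finite problem with rational generators, rewards and initial laws such that $\bar V=\omega$.

\noindent{\rm(ii)} If $\omega$ is not computable, then for this problem no algorithm produces from $n$ a rational $\e_n>0$ with $|V^{\e_n}-\bar V|\le1/n$.

\noindent{\rm(iii)} Conversely, $\bar V$ is left-c.e.\ for every finite problem all of whose data are rational.
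\end{thm}

Part (ii) excludes, for one fixed problem, every bound such as $C\e^\gamma$ or $C/\log\log(1/\e)$.

A \emph{probabilistic automaton} consists of a finite state space, an initial law, a set of accepting states, and a stochastic matrix for each letter of a finite alphabet. Its \emph{value} is the supremum, over finite words, of the probability of being in an accepting state after reading the word. The next lemma adapts the construction of Freivalds \cite{Fr} and Condon \& Lipton \cite{CL}; see Rote \cite{Ro} for an account of it. The proof is in Appendix \ref{appC}.

\begin{lem}\label{lem-pfa}
Every left-c.e.\ real in $(1/3,1/2)$ is the value of a probabilistic automaton with rational data.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm-three}]
(i) Write $\omega=\alpha+\beta v$ with rational $\alpha$ and $\beta>0$, and with $v\in(1/3,1/2)$. Take an automaton with value $v$, and identify its alphabet with $\mathbb Z/r\mathbb Z$.

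We attach to it a deterministic decoder which reads the symbols $+$ and $-$. The decoder stores a pointer in $\mathbb Z/r\mathbb Z$, a flag, and the length of the current run of minus signs, capped at $2$. Initially the flag is down and the run is empty. When a plus sign ends a run, the decoder acts as follows.
\begin{itemize}
\item If the run has length one, it raises the flag.
\item If the run is longer and the flag is up, it lowers the flag and advances the pointer.
\item If the run is longer and the flag is down, it feeds the letter under the pointer to the automaton.
\end{itemize}
Let $\cM$ be the set of joint states of the decoder and the automaton, and let $U_\pm$ be the stochastic matrices for reading $\pm$. Set
\[
\tQ^\pm:=U_\pm-\Id,\qquad\tQ^0:=0,\qquad\hQ^i:=0,\qquad f:=0,\qquad h:=\alpha+\beta\1_{\rm accepting}.
\]
Everybody starts in mode $0$, and $l$ is the law of the initial joint state.

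Under any $\e$-strategy, $l_t$ is the law of the joint state when the symbols $\pm$ arrive at the deterministic Poisson rates $\mu_t(\pm)/\e$. The word fed to the automaton is independent of the automaton's own random choices, and its expected length is at most $T/\e$. Let $v_k$ be the largest acceptance probability of a word of length at most $k$. Then
\begin{equation}\label{vk}
V^\e\le\alpha+\beta\min\{v,\ v_k+T/(\e k)\}.
\end{equation}
In particular $\bar V\le\omega$.

For the reverse inequality, consider two patterns of rates $(r_+,r_-)$ on the fast scale:
\begin{align*}
\mathsf A:&\quad(0,1)\mbox{ for time }n,\mbox{ then }(1,0)\mbox{ for time }n;\\
\mathsf B:&\quad(1,n^{-2})\mbox{ for time }n^3,\mbox{ then }(1,0)\mbox{ for time }n.
\end{align*}
With probability tending to one as $n\to\infty$, pattern $\mathsf A$ produces exactly one run, which has length at least two and is ended by a plus sign. In pattern $\mathsf B$, the number of minus signs is Poisson with mean $n$, and the expected number of adjacent pairs of them is $O(1/n)$. So with probability tending to one, $\mathsf B$ raises the flag and does nothing else. Thus $\mathsf{BA}$ advances the pointer, while $\mathsf A$ alone feeds a letter. Any given word can therefore be fed with probability as close to one as we wish.

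The rates $(r_+,r_-)$ for time $s$ are realized exactly by a burst entry with allocation $\mu(\pm)=\eta r_\pm$ and duration $s/\eta$, for any $\eta\in(0,1/2]$. For a fixed word and a fixed $n$, the cost of this burst is $O(\eta)$. Place the burst at time $T$, let $\eta\to0$ and then $n\to\infty$, and take the supremum over words. This gives $\bar V\ge\omega$.

(ii) Given such $\e_n$, \eqref{vk} yields $0\le\omega-(\alpha+\beta v_k)\le\beta\lceil T\rceil/(\e_nk)+1/n$. The rationals $v_k$ are computable, so $\omega$ would be computable.

(iii) By Theorem \ref{thm-conv}, $\bar V=\sup_n\big(V^{1/n}-Cn^{-1/(96\kappa+84)}\big)$ for some integer $C$. By time discretization, as in Step 3 of Proposition \ref{prop-samp}, $V^{1/n}$ is the supremum over strategies which switch at finitely many rational times. The gain of such a strategy is a continuous function of the transition matrices of the mode at those times. So these matrices may be taken rational. The resulting gains are uniformly computable, and hence $\bar V$ is left-c.e.
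\end{proof}

\subsection{Examples}

In the first two examples, mode $0$ means holding cash and mode $1$ means holding a stock. Everybody starts in cash, and the market starts in regime $1$. We take $b=\sigma=f=0$ and $\hQ^i=0$.

\begin{eg}\label{eg-e}
Let the regimes $1,2,3$ be a bear market, a bull market and a crash. Holding the stock pushes the market along $1\to2\to3$ at unit fast rate, and $\tQ^0=0$. Let $h=\1_{q=2}$. For every strategy, $l_T(2)=se^{-s}$ with $s=\e^{-1}\int_0^T\mu_t(1)\,dt$. Letting a fraction $\e/T$ buy at time $0$ gives $s=1$. Hence $\bar V=1/e$, whatever the switching costs. In contrast, the projections $\Pi(\mu)$ only ever put the market in regime $1$ or $3$, so averaging for each allocation would give the value $0$.
\end{eg}

\begin{eg}\label{eg-ladder}
Let $\cM=\{1,\dots,M\}$ be levels of confidence, with an absorbing bull market $M$. Mode $1$ moves $q<M$ to $q+1$, and mode $0$ resets $q<M$ to $1$, both at unit fast rate. Take $h=\1_{q=M}$ and $g_{01}=g_{10}=1$. Any positive fraction of buyers produces absorption in the limit, so $\bar V=1$.

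For an $\e$-strategy, let $\eta:=\sup_t\mu_t(1)$. Its cost is at least $\eta$. The chain is driven by a Poisson process of rate $1/\e$, whose points are independently marked ``up'' with probability at most $\eta$. Absorption requires $M-1$ consecutive such marks. Hence $J\le\min\{1,T\eta^{M-1}/\e\}-\eta$, and for small $\e$,
\[
\bar V-V^\e\ge\big(\e/(2T)\big)^{1/(M-1)}.
\]
So the exponent in Theorem \ref{thm-two} has the right order in $M$.
\end{eg}

\begin{eg}\label{eg-div}
Now let the fast rates be averages of functions of the position, as in the general model of \cite{CLW}. Take $T=1$, $X_t=1-t$, $\cM=\{1,2\}$, $\hQ=0$, $f=0$ and $h=\1_{q=2}$. On $[0,1]$, consider the Lipschitz rates
\[
\tilde\lambda_{12}(x)=x\pi(x),\qquad\tilde\lambda_{21}(x)=x(1-\pi(x)),\qquad\pi(x):=\tfrac12+\tfrac14\sin\log x.
\]
Switching has no effect, and solving the linear equation for $l_t(2)$ gives
\[
V^\e=\int_0^1\pi(x)\frac x\e e^{-x^2/(2\e)}dx+o(1)=\frac12+\frac14\,\mathrm{Im}\Big[(2\e)^{\mathrm i/2}\,\Gamma\big(1+\tfrac{\mathrm i}2\big)\Big]+o(1).
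\]
This has no limit. Thus Theorem \ref{thm-conv} does not extend to arbitrary position-dependent rates.
\end{eg}

\section{Concluding remarks}\label{sect-conc}

Under Assumption \ref{assum}, irreducibility is not needed for the two-time-scale limit to exist. With two modes, a vanishing minority can only choose a time scale, and the limit is reached at a power rate. With three modes it can transmit arbitrary words to the chain at vanishing cost, and the limit need not be computable.

We have located the best two-mode exponent only between $1/(96M)$ and $1/(M-1)$. Switching costs which depend on the position, and diffusions driven by an observed sample path of the chain, are not covered by our proofs.

\appendix

\section{Proof of Lemma \ref{lem-transfer}}\label{appA}

Let $A^q_t:=\int_0^tl_u(q)\,du$, and define $A'^q$ from $l'$ in the same way. By L\'evy's theorem, the $W^q$ are independent Gaussian processes whose increments after $t$ are independent of $\cF_t$. After a deterministic time change, and continuation by independent Brownian motions, we may write $W^q_t=\beta^q(A^q_t)$. For each $t$, the processes $\beta^q(A^q_t+\cdot)-\beta^q(A^q_t)$ are then independent Brownian motions, independent of $\cF_t$. Put
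\[
W'^q_t:=\beta^q(A'^q_t+2\delta)-\beta^q(2\delta),\qquad\cF'_t:=\cF_{(t+\delta)\wedge T}\vee\sigma\big(\beta^q(r):r\le A'^q_t+2\delta,\ q\in\cM\big).
\]
Since $A'^q_t+2\delta\ge A^q_{(t+\delta)\wedge T}$, the increments of $W'$ after $t$ are independent of $\cF'_t$. So $W'$ is a martingale with the required brackets, and we obtain a system. Rewards are bounded, so for the estimate we may assume $\delta\le1$.

Write $Z:=(A^q,W^q)_q$, and collect the coefficients $(b,\sigma)(q,Y_t,m_t)$ in a bounded process $\Phi_t$, so that $dX=\Phi\,dZ$. Likewise $dX'=\Phi'\,dZ'$. We have $\|Z'_t-Z_t\|_{L^2}\le C\sqrt\delta$, and $\Phi$ is adapted to both filtrations. For $\Delta\in(0,1]$ let $\Phi^\Delta_t:=\Phi_{\Delta\lfloor t/\Delta\rfloor}$. Since $\int_0^T\P(I_t\ne I_{\Delta\lfloor t/\Delta\rfloor})\,dt\le N_1\Delta$, the Lipschitz assumption gives $\E\int_0^T|\Phi_t-\Phi^\Delta_t|^2dt\le C\Delta$. Estimating the integral of $\Phi^\Delta$ term by term, and choosing $\Delta=\delta^{1/3}$, we find
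\[
\Big\|\int_0^t\Phi\,dZ'-\int_0^t\Phi\,dZ\Big\|_{L^2}\le C\big(\sqrt\Delta+\sqrt\delta/\Delta\big)\le C\delta^{1/6}.
\]
The rest of $X'_t-X_t$ is $\int_0^t(\Phi'-\Phi)\,dZ'$. Consequently
\[
\E|X'_t-X_t|^2\le C\int_0^t\big[\E|X'_u-X_u|^2+\P(I'_u\ne I_u)\big]du+C\delta^{1/3},
\]
and Gronwall's inequality gives $\sup_t\E|X'_t-X_t|^2\le C\delta^{1/3}$. The running reward is $\E\sum_q\int_0^Tf(q,Y_t,m_t)\,dA^q_t$, and the same estimates show that it changes by at most $C\delta^{1/6}$. The terminal reward changes by at most $C|l'_T-l_T|+C\,\mathcal W_2(m'_T,m_T)\le C\delta^{1/6}$. \qed

\section{Proof of Lemma \ref{lem-normal}}\label{appB}

We use the following fact \cite[Chapter II, \S4.2]{Ka}. If the spectrum of an analytic matrix function is split into two disjoint parts at one point, then near that point the function is block-diagonalized accordingly by an analytic invertible matrix. This matrix can be taken real if the function is real and both parts are invariant under conjugation.

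For any generator, $0$ is a semisimple eigenvalue and the other eigenvalues have negative real part. On $(0,1)$ the transition graph of $\tQ(\eta)$ is constant, and so is its rank. Near an interior point, the splitting therefore gives $\diag(B_0(\eta),0)$.

Now consider the point $0$; the point $1$ is symmetric. Suppose that $\tQ(\eta)$ is analytically similar near $0$ to
\[
\diag\big(B_0(\eta),\dots,\eta^{k-1}B_{k-1}(\eta),\eta^kA_k(\eta)\big),
\]
where all eigenvalues of the $B_j(0)$ have negative real part. This holds for $k=0$ with $A_0=\tQ$. For small $\eta>0$, $e^{sA_k(\eta)}$ is a block of a matrix which is boundedly similar to the stochastic matrix $e^{s\eta^{-k}\tQ(\eta)}$. Let $\eta\to0$. We find that $e^{sA_k(0)}$ is bounded in $s\ge0$, and that for each $s$ its eigenvalues are eigenvalues of a stochastic matrix. By the Perron--Frobenius theorem, those of modulus one are roots of unity. As $s$ is arbitrary, every nonzero eigenvalue of $A_k(0)$ has negative real part. By boundedness, the eigenvalue $0$ is semisimple if it is present. So $A_k$ splits as $\diag(B_k,\eta A_{k+1})$ with $A_{k+1}$ analytic, and the induction continues.

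We stop when $A_k\equiv0$. This must happen: a step with $A_k(0)=0$ lowers the order of vanishing, and a step with $A_k(0)\ne0$ lowers the dimension. Let $z\ge1$ be the size of the final zero block. The coefficient of $x^z$ in $\det(x\,\Id-\tQ(\eta))$ is a polynomial in $\eta$ of degree at most $M-z$. It vanishes at $0$ to order exactly $\sum_kk\dim B_k$. Hence the blocks with $k\ge M$ are empty.

Finally, in both cases, Lyapunov's theorem gives a constant change of basis after which each $B_k$ has negative definite symmetric part at the chosen point. On a smaller neighborhood this yields $\|e^{sB_k(\eta)}\|\le e^{-cs}$. \qed

\section{Proof of Lemma \ref{lem-pfa}}\label{appC}

Let $v\in(1/3,1/2)$ be left-c.e. Then $x:=v/(1-v)\in(1/2,1)$ is the supremum of a computable sequence of rationals $x_n\in[0,1]$. Take a register machine \cite{Mi} with $r\ge2$ registers which, started from $(n,0,\dots,0)$, halts with register contents satisfying $n_1/(n_1+n_2)=x_n$. Each instruction $\iota$ adds $e_k(\iota)\in\{-1,0,1\}$ to register $k$, and an empty register is never decremented. The next instruction is determined by $\iota$ and by the set of empty registers.

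Encode a configuration by the word $\iota\,a_1^{n_1}\cdots a_r^{n_r}$. Let $\cL$ consist of the concatenations $w=c_0\cdots c_p$ of configurations $c_j=\iota_j\,a_1^{n_{j,1}}\cdots a_r^{n_{j,r}}$ such that $c_0$ is initial, each $\iota_{j+1}$ is the instruction prescribed by $c_j$, the halting instruction occurs exactly at $j=p$, and $n_{p,1}+n_{p,2}\ge1$. This is a regular language. A word in $\cL$ is a true computation exactly when all the integers
\[
d_{j,k}:=n_{j+1,k}-n_{j,k}-e_k(\iota_j),\qquad j<p,
\]
vanish. Define $\varphi=\psi=0$ outside $\cL$, and on $\cL$
\[
\varphi(w):=n_{p,1},\qquad\psi(w):=(n_{p,1}+n_{p,2})\prod_{j<p}\prod_k\frac{4^{d_{j,k}}+4^{-d_{j,k}}}2.
\]
On the computation with input $n$ we have $\varphi/\psi=x_n$. On every other word of $\cL$ we have $\varphi/\psi\le8/17<x$. Therefore $\sup_{\cL}\varphi/(\varphi+\psi)=x/(1+x)=v$.

Each of $\varphi(w)$ and $\psi(w)$ is the total weight of the accepting paths labelled $w$ in a finite automaton with one initial state and nonnegative rational transition weights. For $\varphi$, run a deterministic automaton for $\cL$ and mark one letter $a_1$ of the last configuration. For $\psi$, mark one letter $a_1$ or $a_2$ instead. In addition, at each nonhalting $\iota_j$ guess signs $s_{j,k}=\pm1$, with weight $\prod_k\frac124^{-s_{j,k}e_k(\iota_j)}$. Give each letter $a_k$ of $c_j$ the weight $4^{s_{j-1,k}-s_{j,k}}$, where $s_{-1,k}=s_{p,k}=0$. Only two sign vectors have to be remembered, and summing over the signs gives the product in $\psi$.

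Multiply all weights by a rational $\lambda>0$ so small that the transition matrices become substochastic. Send the missing mass to an idle state, which these letters do not leave. Start in either of the two automata with probability $1/2$. Add a letter $\#$, which sends the final states of the first automaton to an absorbing accepting state and those of the second to an absorbing rejecting state. From every other state, except these two absorbing ones, $\#$ restarts the procedure.

A round $w\#$ accepts with probability $\lambda^{|w|}\varphi(w)/2$, rejects with probability $\lambda^{|w|}\psi(w)/2$, and restarts otherwise. Given that a round is decisive, it accepts with probability $\varphi(w)/(\varphi(w)+\psi(w))\le v$. So no word is accepted with probability greater than $v$. For $w\in\cL$, the acceptance probability of $(w\#)^n$ tends to this ratio as $n\to\infty$. Hence the value is $v$. \qed

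\end{document}
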